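# Minimax Limits of Few-Round Kernel Sampling for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sparsification (Spar-Sink) estimates entropic optimal transport (OT) and unbalanced optimal transport (UOT) costs from $s$ sampled entries of an $n\times n$ kernel matrix. We determine the best worst-case accuracy obtainable from $s$ entries chosen in a limited number of adaptive rounds, as $s\to\infty$ with $s\le n^{2-\gamma}$ for a fixed $\gamma>0$.

For OT with costs in $[0,1]$, regularization $\varepsilon\in[0,1]$ and $o(\sqrt{\log s/\log\log s})$ rounds, the minimax absolute error is $\frac12(1-\frac{\varepsilon}{2}\log s)_++o(1)$. For UOT with probability marginals, arbitrary nonnegative costs, fixed parameters $\varepsilon,\lambda>0$ and $o(\log s)$ rounds, it is $s^{-\varepsilon/(4\lambda+2\varepsilon)+o(1)}$, when entropy is taken relative to the product of the marginals.

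Both limits are attained in one round by sampling square blocks. The entrywise sampling that Spar-Sink uses for OT does not attain the first limit. With $s=n\log^4 n$ and $\varepsilon=2/\log n$, every estimator based on its sample has worst-case error at least $1/2-o(1)$, while a single block gives vanishing error.

## 1. Introduction

The Sinkhorn algorithm is the standard solver for entropic OT (Cuturi, 2013) and entropic UOT (Chizat et al., 2018). Each iteration uses all $n^2$ entries of a kernel matrix, and several methods replace this matrix by a small part of it. Altschuler et al. (2019) use a Nyström approximation. Sommerfeld et al. (2019) subsample the support points. Li et al. (2023) propose Spar-Sink, which keeps about $s$ entries by independent importance sampling and recommends $s=\widetilde O(n)$.

Spar-Sink could be improved by changing the sampling probabilities, by making better use of the sample, or by resampling after a pilot solution has been computed. The last option is natural for the proximal point extension suggested by its authors. This paper asks how much these changes can achieve together.

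The statistical literature on entropic transport counts sampled points and takes the cost function as known. See Mena and Niles-Weed (2019) and Rigollet and Stromme (2022) for upper bounds, Andrade et al. (2026) for UOT, and Leung et al. (2026) for minimax rates.

Lower bounds that count queries come mainly from the study of maximum matching:

- Kapralov et al. (2020) show that a constant-factor estimate from uniform edge samples needs a nearly linear number of samples.
- Shah (2026) proves a bound of $\widetilde\Omega(n^{3/2})$ for non-adaptive adjacency-list queries.
- Azarmehr et al. (2025) show that, for every $\gamma>0$, unregularized OT needs $\Omega(n^{2-\gamma})$ adaptive entry queries at some sufficiently small constant accuracy.

These results do not treat entropic regularization, and they do not give the minimax error for a given budget.

We obtain matching upper and lower bounds for both problems addressed by Spar-Sink. The lower bounds allow arbitrary sampling patterns, unlimited computation, and a slowly growing number of adaptive rounds. They show that such an estimator cannot, in the worst case, resolve transport structure on more than $s^{1/2+o(1)}$ clusters. A random $\sqrt s\times\sqrt s$ block already has this resolution.

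The closest earlier work is Kapralov et al. (2020), which is related to the locality bounds of Kuhn et al. (2016). From it we take the use of many copies of two locally isomorphic graphs, and the padding and lifting that produce these graphs in the OT case. The new ingredients are an argument that hides the difference between the graphs from any few-round choice of entries, a separate construction for UOT, and the analysis of estimators that meet both bounds.

Section 2 defines the problems and the sampling model. Section 3 presents the estimators, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Background

Throughout, $a,b\in\mathbb R^n_+$ are probability vectors, and indices of zero mass are discarded. We write $\mathrm{KL}(x\|y)=\sum_i (x_i\log(x_i/y_i)-x_i+y_i)$, $x_+=\max(x,0)$, and $\operatorname{av}(\cdot)$ for the mean of the entries of an array. Logarithms are natural.

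### 2.1 Entropic Optimal Transport

For $C\in[0,1]^{n\times n}$ and $\varepsilon\ge0$, let
$$S_\varepsilon(C)=\min_{T\ge0:\ T\mathbf 1=a,\ T^\top\mathbf 1=b}\ \langle T,C\rangle+\varepsilon\,\mathrm{KL}(T\|ab^\top).$$
This differs from the quantity $\mathrm{OT}_\varepsilon$ of Li et al. (2023) by a known function of $a,b,\varepsilon$. Since $S_\varepsilon\in[0,1]$, the constant estimate $1/2$ always has error at most $1/2$.

For $\varepsilon>0$, the optimal plan is $T_{ij}=a_ib_j\rho_{ij}$, where $\rho_{ij}=e^{(f_i+g_j-C_{ij})/\varepsilon}$ for some potentials $f,g$. Moreover, $S_\varepsilon=a^\top f+b^\top g$.

### 2.2 Entropic Unbalanced Optimal Transport

For $C\in[0,\infty]^{n\times n}$ and $\varepsilon,\lambda>0$, let
$$U(C)=\min_{T\ge0}\ \langle T,C\rangle+\lambda\mathrm{KL}(T\mathbf 1\|a)+\lambda\mathrm{KL}(T^\top\mathbf 1\|b)+\varepsilon\mathrm{KL}(T\|ab^\top).$$
Infinite costs are allowed because they occur in the Wasserstein–Fisher–Rao distance. Put
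$$K_{ij}=e^{-C_{ij}/\varepsilon},\qquad p=\frac\varepsilon\lambda,\qquad \beta=\frac{p}{2+p}=\frac{\varepsilon}{2\lambda+\varepsilon}.$$
Convex duality (Chizat et al., 2018) gives $U(C)=2\lambda+\varepsilon-\varepsilon\Phi(K)$, where
$$\Phi(K)=\inf_{u,v>0}\Psi(u,v),\qquad \Psi(u,v)=\sum_{i,j}a_ib_j\Big(\frac{u_i^{-p}+v_j^{-p}}{p}+u_iK_{ij}v_j\Big).\tag{1}$$
Rescaling $u$ and $v$ shows that $\Phi(tK)=t^\beta\Phi(K)$.

Li et al. (2023) take entropy relative to counting measure. For uniform marginals their value is $2\lambda-\varepsilon n^{2\beta}\Phi(K)$, so in that case errors for $U$ transfer to it after multiplication by $n^{2\beta}$.

### 2.3 Sampling Model

An *$r$-round estimator with budget $s$* knows the marginals and the regularization parameters. In each of $r$ rounds it chooses a set of entries of $C$, using its own randomness and all earlier answers, and reads them. It reads at most $s$ entries in total and then outputs a number.

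The minimax risks are
$$\mathcal R^{\rm OT}_r=\inf_{\widehat S}\sup_{a,b,C}\mathbb E|\widehat S-S_\varepsilon(C)|,\qquad \mathcal R^{\rm UOT}_r=\inf_{\widehat U}\sup_{a,b,C}\mathbb E|\widehat U-U(C)|.$$
The infima are over such estimators, and $C$ ranges over the classes in Sections 2.1 and 2.2, respectively.

## 3. Main Algorithms

A *random $m$-block* is the $m\times m$ submatrix formed by $m$ rows drawn from $a$ and $m$ columns drawn from $b$, all independently. Transport problems on a block use uniform marginals.

### 3.1 Block Sampling for OT Problems

A block of side $m$ is accurate when $e^{1/\varepsilon}$ is somewhat smaller than $m$. For smaller $\varepsilon$, we solve a more strongly regularized problem and shrink its value.

**Algorithm 1.**

1. Set $m=\lfloor\sqrt s\rfloor$ and $\varepsilon_1=\max\{\varepsilon,\ 1/\log(m/\log^4m)\}$.
2. Read a random $m$-block $\widehat C$.
3. Output $\frac12(1+\varepsilon/\varepsilon_1)\,S_{\varepsilon_1}(\widehat C)$.

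### 3.2 Multilevel Block Sampling for UOT Problems

For UOT, a block of side $m$ has bias $O(m^{-\beta})$, but its fluctuations can be larger. We reduce them by multilevel Monte Carlo (Giles, 2008), with sample-splitting differences in the manner of Blanchet and Glynn (2015).

Let $\widehat K$ be a random $2^l$-block of $K$. For $l=0$, put $\Delta_0=\Phi(\widehat K)$. For $l\ge1$, split $\widehat K$ into its four quadrants and put
$$\Delta_l=\Phi(\widehat K)-\frac14\sum_{q=1}^4\Phi(\widehat K^{(q)}).$$

**Algorithm 2.**

1. Choose the largest $L$ such that $\sum_{l=0}^Ln_l4^l\le s$, where $n_l=\lceil2^{(1+\beta)(L-l)}\rceil$.
2. For each $l\le L$, let $\overline\Delta_l$ be the mean of $n_l$ copies of $\Delta_l$. Draw all blocks independently.
3. Output $2\lambda+\varepsilon-\varepsilon\sum_{l=0}^L\overline\Delta_l$.

Both algorithms use one round.

## 4. Theoretical Results

The first theorem gives the minimax risk for OT, including its leading constant. Write
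$$\xi_r=\Big(\frac{r^2\log\log s}{\log s}\Big)^{1/3}.$$

**Theorem 1.** *There are absolute constants $c_1,s_0$ such that, for $s\ge s_0$, $r\ge1$, $0\le\varepsilon\le1$ and $n\ge s^{1/2+c_1\xi_r}$,*
$$\Big|\mathcal R^{\rm OT}_r-\frac12\Big(1-\frac\varepsilon2\log s\Big)_+\Big|\le c_1\xi_r.$$
*Algorithm 1 attains the upper bound for every $n$. The lower bound holds already for uniform marginals and costs in $\{0,1\}$.*

The remainder vanishes when $r=o(\sqrt{\log s/\log\log s})$. The condition on $n$ then excludes only budgets within a factor $n^{o(1)}$ of the whole matrix. In this range, uniformly consistent estimation is possible if and only if $\liminf\varepsilon\log s\ge2$.

The next theorem concerns the sample that Spar-Sink uses for OT. Its probabilities are proportional to $\sqrt{a_ib_j}$. For uniform marginals, it therefore observes each entry independently with probability $s/n^2$.

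**Theorem 2.** *There are absolute constants $c_2,s_0$ with the following property. Let $s\ge s_0$, $s^{1/2+c_2\xi_1}\le n\le s$ and $0\le\varepsilon\le1$, and let the marginals be uniform. Every estimator based on the Spar-Sink sample satisfies*
$$\sup_{C\in\{0,1\}^{n\times n}}\mathbb E|\widehat S-S_\varepsilon(C)|\ge\frac12\Big(1-\varepsilon\log\frac sn\Big)-c_2\xi_1(1+\varepsilon\log s).$$

Take $s=n\log^4n$ and $\varepsilon=A/\log n$ for a fixed $A\ge2$. The bound in Theorem 2 tends to $1/2$, while the risk of Algorithm 1 tends to zero. No reweighting or debiasing of the sparse kernel can close this gap.

There is no conflict with Theorem 1 of Li et al. (2023). Its condition (i) asks for a bounded condition number and for $\|K\|_2\ge n^\alpha/c$ with $\alpha>1/2$. A matrix with entries in $[0,1]$ has smallest singular value at most $\sqrt n$, so that condition cannot hold for large $n$.

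For UOT, sampling limits the rate even at fixed regularization.

**Theorem 3.** *Fix $\varepsilon,\lambda>0$. There are constants $c_3,s_0$, depending only on $\varepsilon$ and $\lambda$, such that for $s\ge s_0$, $1\le r\le\log s$ and $n\ge\sqrt s\,e^{c_3\sqrt{r\log s}}$,*
$$s^{-\beta/2}e^{-c_3\sqrt{r\log s}}\le\mathcal R^{\rm UOT}_r\le c_3s^{-\beta/2}.$$
*Algorithm 2 attains the upper bound for every $n$. The lower bound holds already for uniform marginals and costs in $\{0,\varepsilon,\infty\}$.*

Thus $o(\log s)$ rounds cannot improve the exponent $\beta/2=\varepsilon/(4\lambda+2\varepsilon)$. For $\varepsilon=\lambda$, as in the simulations of Li et al. (2023), the rate is $s^{-1/6+o(1)}$.

The Spar-Sink probabilities for UOT are proportional to $(a_ib_j)^{\lambda/(2\lambda+\varepsilon)}K_{ij}^\beta$. They depend on the whole kernel, but draws from them do not help.

**Corollary 4.** *With larger constants, the lower bound in Theorem 3 also holds for estimators that first receive the positions and values of $s$ independent draws from this distribution, without its normalizing constant.*

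## 5. Concluding Remarks

Within the stated numbers of rounds, block sampling attains the minimax error for OT and the minimax exponent for UOT. Neither resampling nor further computation improves them.

The results do not cover more rounds, and we do not claim that the two round limits are sharp. Some limit is needed for our OT instances, since the fully adaptive matching estimator of Behnezhad (2021) distinguishes them with $\widetilde O(n)$ queries.

The bounds are also worst-case statements about access to entries. They do not restrict methods that use the coordinates of the points or statistics of the whole matrix. In particular, Corollary 4 does not cover the exact normalizing constant that Spar-Sink computes for UOT.

## Appendix A. Technical Details

### A.1 Hiding a Small Graph from Few-Round Estimators

A *gadget* is a matrix $H\in[0,1]^{h\times h}$, viewed as a weighted bipartite graph whose edges are its nonzero entries. Two gadgets $H_0,H_1$ are *$k$-equivalent* if their rows can be paired so that paired rows have isomorphic rooted weighted balls of radius $k$.

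For $\iota\in\{0,1\}$, let $G_\iota$ be the block-diagonal matrix with $N$ copies of $H_\iota$, and put $M=Nh$. Call the $n$ row indices and $n$ column indices of the input *labels*. Map each row label to a uniform row of $G_\iota$ and each column label to a uniform column, all independently. Denote this map by $\phi$, and let $\zeta(x)$ be the copy containing $\phi(x)$. Let $\mathbb P_\iota$ be the resulting joint law of $\zeta$ and the matrix
$$X_{ij}=G_\iota(\phi(i),\phi(j)).$$

Consider a set $\Omega$ of queried pairs with answers $\omega$. Let $E^+$ be the pairs with nonzero answers, and let $\Omega_\zeta$ be the queried pairs whose labels lie in the same copy. Call $(\Omega,\omega,\zeta)$ *local* if, whenever $E^+\subseteq F\subseteq\Omega_\zeta$, every component of the graph $F$ has diameter at most $k$.

**Lemma 5.** *If $H_0,H_1$ are $k$-equivalent and $(\Omega,\omega,\zeta)$ is local, then $\mathbb P_\iota(X|_\Omega=\omega\mid\zeta)$ does not depend on $\iota$.*

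*Proof.* Both probabilities vanish unless $E^+\subseteq\Omega_\zeta$. In that case, inclusion–exclusion writes them as
$$\sum_{E^+\subseteq F\subseteq\Omega_\zeta}(-1)^{|F\setminus E^+|}\ \mathbb P_\iota(X=\omega\text{ on }E^+,\ X\ne0\text{ on }F\mid\zeta).$$
Each term factors over the components of $F$. For a component with $d$ labels, the factor is $h^{-d}$ times the number of its homomorphisms into $H_\iota$ that preserve sides and have the prescribed weights on $E^+$.

Root the component at a row label. The image of a homomorphism lies in the radius-$k$ ball about the image of the root. Summing over this image shows that the two counts agree. ∎

For a deterministic estimator, a feasible transcript $(\Omega,\omega)$ occurs exactly when $X|_\Omega=\omega$. Hence the total variation distance between its two transcript laws is at most $\mathbb P_0(\text{not local})$. For a randomized estimator, condition on its random seed.

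**Lemma 6.** *Let $\ell\ge1$ be an integer, and let $H_0,H_1$ be $k$-equivalent with $k\ge6r\ell$. For every $r$-round estimator with budget $s$, the two transcript laws have total variation distance at most $N(12s/N^2)^\ell$.*

*Proof.* Assume that the estimator is deterministic and never repeats a query. For the analysis, label every index *free* initially, and process each round in three phases.

1. Go through the free labels that occur in more than $N/2$ queries, counting those of the current round. Declare each of them a *seed*.
2. Go through the queries of the round in a fixed order. If both labels are still free, test whether they lie in the same copy. If they do, declare both seeds.
3. Declare *found* every remaining free label that received a nonzero answer.

Seeds and found labels are no longer free.

*Each copy contains few seeds.* A *step* is a declaration in phase 1 or a test in phase 2. The history before a step consists of the answers from earlier rounds, the outcomes of earlier tests, and the copies of earlier seeds. It determines which label or pair is processed next.

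Let $x$ be a label processed in this step. Its *partners* are the labels queried with it in earlier rounds or tested with it earlier in this round. By phase 1, there are at most $N/2$ partners. Since $x$ is free, all its earlier answers were zero and all its earlier tests failed.

Fix $\phi$ on every other label. Moving $x$ to any copy that contains no partner preserves these answers and tests, and hence the whole history. There are at least $N/2$ such copies. Therefore, for every copy $z$,
$$\mathbb P_0\big(\zeta(x)=z\mid\text{history},\ (\phi(y))_{y\ne x}\big)\le2/N.$$

It follows that a step creates seeds in $z$ with conditional probability at most $2/N$ in phase 1, and at most $4/N^2$ in phase 2. Over all rounds there are at most $4s/N$ steps of the first kind and $s$ of the second. These probability bounds sum to at most $12s/N^2$ on every execution.

Consequently, from any stopping time, the conditional probability that a further step creates seeds in $z$ is at most $12s/N^2$. Apply this $\ell$ times and take a union bound over $z$. With probability at least $1-N(12s/N^2)^\ell$, every copy contains fewer than $2\ell$ seeds.

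*This event implies locality.* After phase 2, every same-copy pair queried in round $t$ has an endpoint that is a seed or was found before round $t$. By induction, a label found in round $t$ is within $E^+$-distance $t$ of a seed.

Let $E^+\subseteq F\subseteq\Omega_\zeta$. Every non-isolated vertex of $F$ is then within $F$-distance $r$ of a seed. A nontrivial component of $F$ lies in one copy, so it is covered by fewer than $2\ell$ balls of radius $r$. A shortest path has at most $2r+1$ vertices in each ball. The diameter is therefore less than $2\ell(2r+1)\le k$. ∎

### A.2 Proof of Theorem 1

Call a nonnegative square array a *density* if all its row means and column means equal one. For any nonnegative square array $\sigma$, let $\delta(\sigma)$ be the mean absolute deviation of its row means from one, plus the same quantity for its columns. We first recall the rounding step of Altschuler et al. (2017).

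**Lemma 7.** *There is a density $\pi=\sigma'+\sigma''$ with $0\le\sigma'\le\sigma$, $\sigma''\ge0$ and $\theta:=\operatorname{av}(\sigma'')\le\delta(\sigma)$. If $\theta>0$, then $\sigma''\le1/\theta$.*

*Proof.* Scale down each row whose mean exceeds one, and then each such column. Call the result $\sigma'$. Its mean is at least $1-\delta(\sigma)$. Its row deficits $x_i$ and column deficits $y_j$ lie in $[0,1]$ and have a common mean $\theta\le\delta(\sigma)$. Put $\sigma''_{ij}=x_iy_j/\theta$, or $\sigma''=0$ if $\theta=0$. ∎

The next lemma evaluates the population potentials on the sample, as in Rigollet and Stromme (2022). The exact exponent $1/(2\varepsilon)$ is what Theorem 1 requires.

**Lemma 8.** *For $0<\varepsilon\le1$ and a random $m$-block $\widehat C$,*
$$\mathbb E|S_\varepsilon(\widehat C)-S_\varepsilon(C)|\le(7+2\log m)\,e^{1/(2\varepsilon)}/\sqrt m.$$

*Proof.* We have $f_i=-\varepsilon\log\sum_jb_je^{(g_j-C_{ij})/\varepsilon}$, and symmetrically for $g$. Thus $f$ and $g$ have oscillation at most one, and $f_i\ge-\max_jg_j$. In particular, $\rho\ge e^{-2/\varepsilon}$.

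Put $u=e^{f/\varepsilon}$ and $v=e^{g/\varepsilon}$, so that $e^{-1/\varepsilon}u_iv_j\le\rho_{ij}\le u_iv_j$. By Cauchy–Schwarz and the marginal constraints,
$$\sum_ia_i\Big(\sum_jb_j\rho_{ij}^2\Big)^{1/2}\le\sum_ia_i\Big(u_i\sum_jb_j\rho_{ij}v_j\Big)^{1/2}\le\big((a^\top u)(b^\top v)\big)^{1/2}\le e^{1/(2\varepsilon)}.$$

Let $\widehat f,\widehat g,\widehat\rho$ be the restrictions to the block. Given a sampled row, its mean in $\widehat\rho$ is an average of $m$ independent variables of mean one. The last display and its column version give
$$\mathbb E\,\delta(\widehat\rho)\le2e^{1/(2\varepsilon)}/\sqrt m.$$

The objective of a density $\pi$ on the block is
$$\operatorname{av}(\widehat f)+\operatorname{av}(\widehat g)+\varepsilon\operatorname{av}\big(\pi\log(\pi/\widehat\rho)\big).$$
Since $\pi\log(\pi/\widehat\rho)\ge\pi-\widehat\rho$, the last term is always at least $-\delta(\widehat\rho)$.

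For an upper bound, take $\pi$ from Lemma 7 with $\sigma=\widehat\rho$. Entries with $\pi\le\widehat\rho$ contribute nonpositively. At the other entries, $\pi\le m$ gives
$$\pi\log(\pi/\widehat\rho)\le(\pi-\widehat\rho)\big(1+\log(\pi/\widehat\rho)\big)\le\sigma''(1+\log m+2/\varepsilon).$$
Hence $S_\varepsilon(\widehat C)$ is within $(3+\log m)\delta(\widehat\rho)$ of $\operatorname{av}(\widehat f)+\operatorname{av}(\widehat g)$. This sum has mean $S_\varepsilon(C)$ and standard deviation at most $1/\sqrt m$. ∎

The gadgets below are a multigraph version of those of Kapralov et al. (2020). We include a proof to obtain the size bound. The lift uses the matrix construction of Margulis (1982).

**Lemma 9.** *For every $k\ge2$, there are $k$-equivalent gadgets $H_0,H_1\in\{0,1\}^{h\times h}$ with $\log h=O(k^2\log k)$ and the following properties. On each side, all but a fraction at most $1/k$ of the vertices are designated ordinary. No edge of $H_0$ joins two ordinary vertices, while $H_1$ contains a perfect matching of the ordinary vertices.*

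*Proof.* *Padding.* Let $I_j$ consist of $k^2$ ordinary indices and the additional indices $o_1,\dots,o_j$. Put $I=I_{k+1}$. We construct symmetric nonnegative integer matrices $A_0,A_1$ on $I$.

On $I_1$, let $A_0$ be the adjacency matrix of the star with center $o_1$. Let $A_1$ be diagonal, with entry $1$ at each ordinary index and $k^2$ at $o_1$. The two matrices have the same row sums.

Write $d_j(x)=\sum_{y\in I_j}A_\iota(x,y)$. Given the matrices on $I_j$, put $D_j=\max_{x\in I_j}d_j(x)$. Extend both by
$$A_\iota(x,o_{j+1})=A_\iota(o_{j+1},x)=D_j-d_j(x)\quad(x\in I_j),\qquad A_\iota(o_{j+1},o_{j+1})=0.$$
Then no $d_j(x)$ depends on $\iota$, and
$$d_{j+1}(x)=D_j\qquad(x\in I_j).\tag{2}$$
View $A_\iota$ as a bipartite multigraph. Since $D_{j+1}\le|I|D_j$, it has at most $E=|I|^{k+2}$ edges.

*Lifting.* By Sanov's theorem, $P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $P^\top$ freely generate a free group. Hence so do the matrices $g_e=P^eP^\top P^{-e}$, $1\le e\le E$. These matrices and their inverses have absolute row sums at most $27E^2$. Thus no nonempty reduced word of length at most $2k$ in them equals the identity modulo $Q=(27E^2)^{2k}+2$.

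Let $\Gamma=\mathrm{SL}_2(\mathbb Z/Q\mathbb Z)$. Index the rows and columns of $H_\iota$ by $I\times\Gamma$, and call $(x,g)$ ordinary if $x$ is. If the $e$th edge of $A_\iota$ joins row $x$ to column $y$, join $(x,g)$ to $(y,gg_e)$ for every $g\in\Gamma$.

A cycle of length at most $2k$, including a double edge, would give a trivial reduced word of that length. Hence $H_\iota$ is simple and its radius-$k$ balls are trees. Also $h\le|I|Q^4$, which gives the size bound. The claims about ordinary vertices follow from the definitions on $I_1$ and from $(k+1)/|I|\le1/k$.

*Equivalence.* Define the $j$-color of $(x,g)$ to be $*$ if $x\in I_j$, and $x$ otherwise. For $1\le j\le k$, the numbers of its neighbors of each $(j+1)$-color are $d_{j+1}(x)$ and the differences $d_i(x)-d_{i-1}(x)$ for $i>j+1$. By (2), these numbers depend only on its $j$-color, and not on $\iota$.

Pair each row of $H_0$ with the same row of $H_1$. Extend the pairing outward so that paired vertices at depth $d$ have the same $(d+1)$-color. For $d<k$, two such vertices have equally many neighbors of each $(d+2)$-color. Their parents, if present, share a $(d+2)$-color. Their children can therefore be paired as required. This gives an isomorphism of the balls. ∎

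**Lemma 10.** *Use the gadgets of Lemma 9, uniform marginals, and $C_{ij}=1-X_{ij}$. If an estimator's transcript laws have total variation distance at most $\vartheta$, then its worst-case risk is at least*
$$\frac12\Big(1-\varepsilon(\log M+2)-\frac4k-2\sqrt{M/n}-\vartheta\Big).$$

*Proof.* Under $\mathbb P_0$, every entry of cost zero has a label mapped to a non-ordinary vertex. Thus $\mathbb E_0S_\varepsilon\ge1-2/k$.

Under $\mathbb P_1$, set $\sigma_{ij}=M$ if $\phi(i)\phi(j)$ belongs to the matching of ordinary vertices, and $\sigma_{ij}=0$ otherwise. Given that a label is mapped to an ordinary vertex, its row or column mean has expectation one and variance at most $M/n$. Hence
$$\mathbb E_1\delta(\sigma)\le2/k+2\sqrt{M/n}.$$
The density $\pi$ of Lemma 7 has transport cost at most $\theta\le\delta(\sigma)$. By convexity,
$$\operatorname{av}(\pi\log\pi)\le\operatorname{av}\big(\sigma'\log(2\sigma')+\sigma''\log(2\sigma'')\big)\le\log(2M)+\theta\log(1/\theta)\le\log M+2.$$
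Therefore $\mathbb E_1S_\varepsilon\le\varepsilon(\log M+2)+2/k+2\sqrt{M/n}$.

We may clip the estimator to $[0,1]$, so that $|\mathbb E_0\widehat S-\mathbb E_1\widehat S|\le\vartheta$. Its average errors under the two laws then sum to at least $\mathbb E_0S_\varepsilon-\mathbb E_1S_\varepsilon-\vartheta$. ∎

We now prove **Theorem 1**.

*Upper bound.* Put $t=\varepsilon/\varepsilon_1\le1$. Both terms of the OT objective are nonnegative, so $tS_{\varepsilon_1}\le S_\varepsilon\le S_{\varepsilon_1}\le1$. By Lemma 8, Algorithm 1 has risk at most
$$\frac{1-t}{2}+\frac{7+2\log m}{\log^2m}\le\frac12\Big(1-\frac\varepsilon2\log s\Big)_++O\Big(\frac{\log\log s}{\log s}\Big).$$

*Lower bound.* Write $\xi=\xi_r$. We may assume that $\xi\le1$ and $\varepsilon\le2/\log s$, since otherwise there is nothing to prove. Set
$$\ell=\lceil1/\xi\rceil,\qquad k=6r\ell,\qquad N=\lceil4s^{1/2+\xi}\rceil.$$
Lemma 6 gives $\vartheta\le5s^{-1/2}$. Also $1/k\le\xi$ and $k^2\le144\,\xi\log s/\log\log s$. Thus $\log h=O(\xi\log s)$ and $M\le s^{1/2+O(\xi)}$.

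For large $c_1$, we have $\sqrt{M/n}\le s^{-\xi}\le\xi$. Lemma 10 now gives the bound $\frac12(1-\frac\varepsilon2\log s)-O(\xi)$. ∎

### A.3 Proof of Theorem 2

Put $\xi=\xi_1$, $k=6\lceil1/\xi\rceil$ and $N=\lceil s^{1+\xi}/n\rceil$, and use the gadgets of Lemma 9. A given path with $k$ edges belongs to $\Omega_\zeta$ with probability $(s/n^2)^kN^{-k}$. The expected number of such paths is therefore at most
$$2n\big(s/(nN)\big)^k\le2s^{-5}.$$
If there is no such path, the observation is local. Lemma 5 gives $\vartheta\le2s^{-5}$.

As above, $M\le(s/n)s^{O(\xi)}$, and $\sqrt{M/n}\le\xi$ when $c_2$ is large. The result follows from Lemma 10. ∎

### A.4 Proof of Theorem 3

In this subsection, implied constants depend only on $\varepsilon$ and $\lambda$. For $R\ge1$, let $(u,v)$ minimize $\Psi$ over $(0,R]^{2n}$. A minimizer exists because $\Psi$ diverges when a coordinate tends to zero. Truncating arbitrary scalings at $R$ shows that
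$$\Phi(K)\le\Psi(u,v)\le\Phi(K)+\tfrac2pR^{-p}.\tag{3}$$
For a random block $\widehat K$, let $\widehat\Psi$ be the mean over its entries of the expression in parentheses in (1), evaluated at this $(u,v)$. Then $\mathbb E\widehat\Psi=\Psi(u,v)$.

**Lemma 11.** *If the block has side $m\ge R^{2+p}$, then $\|\widehat\Psi-\Phi(\widehat K)\|_{L^2}\le\frac{15}pR^{-p}$.*

*Proof.* Put $\rho_{ij}=u_iK_{ij}v_j$, $\mu_i=\sum_jb_j\rho_{ij}$ and $w_i=u_i^{-p}$. Optimality gives $\mu_i\le w_i$, with equality unless $u_i=R$. Consequently,
$$(w_i-\mu_i)^2/w_i\le R^{-p}.\tag{4}$$
The same statements hold for columns.

Let $\psi_{ij}=(\rho_{ij}-\mu_i)/\sqrt{w_i}$. Then $\psi^2\le R^{4+p}\le mR^2$. Taking expectations under $a\otimes b$ and using Young's inequality,
$$\mathbb E\psi^2\le\mathbb E[\rho u^{1+p}v]\le\frac{1+p}{2+p}\mathbb E[\rho u^{2+p}]+\frac1{2+p}\mathbb E[\rho v^{2+p}]\le R^2.$$
The last step uses $\mu_iu_i^{2+p}\le R^2$ and its column version.

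From now on, $i$ and $j$ index the block, and $\widehat\mu_i$ is the $i$th row mean of $\rho$ on the block. Clearly $\Phi(\widehat K)\le\widehat\Psi$.

For the other direction, write arbitrary scalings as $u_ie^{z_i}$ and $v_je^{z'_j}$, and use $e^{z_i+z'_j}\ge1+z_i+z'_j$. The minimization then separates, and
$$\inf_z\Big\{\frac wp(e^{-pz}-1)+\widehat\mu z\Big\}=-\frac1p\mathrm{KL}(\widehat\mu\|w)\ge-\frac{(\widehat\mu-w)^2}{pw}.$$
Together with (4), this gives
$$0\le\widehat\Psi-\Phi(\widehat K)\le\frac2p\big(Z+Z'+2R^{-p}\big),\qquad Z=\frac1{m^3}\sum_i\Big(\sum_j\psi_{ij}\Big)^2,$$
where $Z'$ is the analogous quantity for columns.

Expand $m^6\,\mathbb EZ^2$ into terms $\mathbb E[\psi_{ij_1}\psi_{ij_2}\psi_{i'j_3}\psi_{i'j_4}]$. A term vanishes if some column index appears exactly once. The other terms are of two kinds.

- At most $3m^4$ have $i\ne i'$ and two distinct column indices. Each is at most $(\mathbb E\psi^2)^2\le R^4$, by Cauchy–Schwarz and independence.
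- At most $4m^3$ remain. Each is at most $\mathbb E\psi^4\le mR^4$.

Hence $\|Z\|_{L^2}\le\sqrt7R^2/m\le\sqrt7R^{-p}$, and likewise for $Z'$. Finally, $4(\sqrt7+1)<15$. ∎

For the lower bound we use paths. Let $h=2k+2$, and consider the path on vertices $1,\dots,h$, which are alternately rows and columns. Give the edge $\{x,x+1\}$ weight $W_x$. Set $W_1=e^\alpha$ and $W_{h-1}=e^{\alpha'}$, and let all other weights be one. Call this graph $\mathcal P(\alpha,\alpha')$, and put
$$\varphi(\alpha,\alpha')=\min_{z\in\mathbb R^h}\Big\{\frac1p\sum_{x=1}^he^{-pz_x}+\sum_{x=1}^{h-1}W_xe^{z_x+z_{x+1}}\Big\}.$$

**Lemma 12.** *For $k\ge1$, $\ |\varphi(0,0)+\varphi(-1,-1)-\varphi(0,-1)-\varphi(-1,0)|\ge e^{-O(k)}$.*

*Proof.* Let $\alpha,\alpha'\in[-1,0]$. The objective is coercive and has positive definite Hessian, so its minimizer $z$ depends smoothly on $(\alpha,\alpha')$. With $W_0=W_h=0$, stationarity reads
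$$e^{-(1+p)z_x}=W_{x-1}e^{z_{x-1}}+W_xe^{z_{x+1}}.$$
Since $W_{x-1}+W_x\in[1/e,2]$, we get $(1+p)\|z\|_\infty\le\|z\|_\infty+1$, that is, $\|z\|_\infty\le1/p$. Thus $\kappa_x=pe^{-pz_x}$ and $t_x=W_xe^{z_x+z_{x+1}}$ lie between positive constants, apart from $t_0=t_h=0$.

We have $\partial_\alpha\varphi=t_1$. Differentiating the stationarity equations gives
$$\partial_{\alpha'}\partial_\alpha\varphi=-t_1t_{h-1}(y_1+y_2),$$
where $y$ solves
$$\kappa_xy_x+t_{x-1}(y_{x-1}+y_x)+t_x(y_x+y_{x+1})=\mathbf 1\{x\ge h-1\},\qquad1\le x\le h.$$

The first $h-2$ equations successively give $|y_x|\le e^{O(h)}|y_1|$ for $x\le h-1$. The alternating sum of all the equations is $\sum_x(-1)^x\kappa_xy_x=0$, which gives the same bound for $y_h$. The last equation has right-hand side one, so $|y_1|\ge e^{-O(h)}$.

By the first equation, the mixed derivative equals $t_{h-1}\kappa_1y_1$. It is continuous and has absolute value at least $e^{-O(h)}$ on $[-1,0]^2$, so its sign is constant there. Integrating over this square proves the lemma. ∎

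We now prove **Theorem 3**.

*Upper bound.* For $l\ge1$, take $R^{2+p}=2^{l-1}$. The value of $\widehat\Psi$ on a $2^l$-block is exactly the mean of its values on the four quadrants. Applying Lemma 11 to these five blocks gives $\|\Delta_l\|_{L^2}=O(2^{-\beta l})$. Also $0\le\Delta_0\le1+2/p$. Since $\beta<1$,
$$\operatorname{Var}\Big(\sum_{l=0}^L\overline\Delta_l\Big)=O\Big(2^{-2\beta L}\sum_{l=0}^L2^{-(1-\beta)(L-l)}\Big)=O(2^{-2\beta L}).$$

The expectation of the sum telescopes to $\mathbb E\Phi(\widehat K)$ for a $2^L$-block. By (3) and Lemma 11 with $R^{2+p}=2^L$, this is $\Phi(K)+O(2^{-\beta L})$. Finally, $\sum_ln_l4^l=\Theta(4^L)$, so $2^L=\Theta(\sqrt s)$. The risk is therefore $O(s^{-\beta/2})$.

*Lower bound.* Put
$$\tau=\sqrt{r\log s},\qquad\ell=\lceil(\log s)/\tau\rceil,\qquad k=6r\ell\le12\tau,\qquad N=\lceil4\sqrt s\,e^\tau\rceil.$$
Use the $h\times h$ gadgets
$$H_0=\mathcal P(0,0)\sqcup\mathcal P(-1,-1),\qquad H_1=\mathcal P(0,-1)\sqcup\mathcal P(-1,0).$$

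A ball of radius $k$ cannot contain both ends of a path. Pair rows at the same position, according to $\alpha$ if their ball contains vertex 1 and according to $\alpha'$ otherwise. This shows that the gadgets are $k$-equivalent. Take $K=X$ with uniform marginals. By Lemma 6, the transcript laws are within $5s^{-1/2}$ in total variation.

Substitute $M^{1/(2+p)}e^{z_x}$ for the scalings in (1). For uniform marginals, this shows that $\Phi(G_\iota)$ equals $M^{-\beta}/h$ times the sum of $\varphi$ over the two paths of $H_\iota$. Since $\varphi\le h(1+1/p)$, Lemma 12 gives
$$\Phi(G_\iota)=O(M^{-\beta}),\qquad \mathsf g:=|\Phi(G_0)-\Phi(G_1)|\ge M^{-\beta}e^{-O(\tau)}\ge s^{-\beta/2}e^{-O(\tau)}.$$

It remains to compare $X$ with $G_\iota$. The function $\Psi$ is convex in $(\log u,\log v)$, so labels with the same image may be given the same scaling. Hence $\Phi(X)$ is the value (1) for $G_\iota$ with the empirical frequencies of $\phi$ as marginals.

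Suppose all $2M$ frequencies lie in $[(1-\eta)/M,(1+\eta)/M]$. Every term in (1) is nonnegative, so
$$(1-\eta)^2\Phi(G_\iota)\le\Phi(X)\le(1+\eta)^2\Phi(G_\iota).$$
Choose $\eta=e^{-c\tau}$, with $c$ large enough that this implies $|\Phi(X)-\Phi(G_\iota)|\le\mathsf g/4$. By the Chernoff bound, the frequency condition fails with probability at most $4M\exp(-\eta^2n/(3M))$. For large $c_3$, we have $\eta^2n/(3M)\ge e^{\sqrt{\log s}}$, so this probability is $o(1)$.

When the frequency condition holds, an estimate of $\Phi(X)$ with error less than $\mathsf g/4$ identifies $\iota$. Under one of the two laws, the error is therefore at least $\mathsf g/4$ with probability at least $1/2-o(1)$. Since $U=2\lambda+\varepsilon-\varepsilon\Phi$, the lower bound follows. ∎

### A.5 Proof of Corollary 4

Let $K$ be block diagonal, with uniform marginals. Its first block is the instance $X$ of Section A.4, of side $n'=\lfloor n/2\rfloor$, constructed for budget $9s$ and $r+1$ rounds. Its second block consists of ones. The minimization in (1) separates over the blocks, so
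$$\Phi(K)=(n'/n)^{1+\beta}\Phi(X)+\text{a known constant}.$$

The importance distribution is proportional to $K_{ij}^\beta$. To draw from it, read a uniform entry and accept it with probability $K_{ij}^\beta$. The block of ones makes the acceptance probability at least $1/4$. Thus $8s$ uniform entries supply $s$ independent draws, except with probability at most $e^{-s/4}$.

Up to this event, the estimator can be simulated with budget $9s$ in $r+1$ rounds. The testing argument of Section A.4 tolerates an additional failure probability of $o(1)$, and the corollary follows. ∎
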